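# Loss of Total Persistence under Variance Scaling of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the means and weights of a Gaussian mixture and multiply all its covariances by a common factor. Total persistence is usually expected to grow with this factor. We ask how far it can fall instead. For $N$ independent points in the plane, we prove that the expected total persistence in degree zero can fall by a factor of order $\sqrt{\log N}$, and never by more. The upper bound is a sharp approximate Jensen inequality for the minimum spanning tree of independent Gaussian points. In dimension three the worst loss is unbounded but is $N^{o(1)}$. Finally, the loss is $N^{o(1)}$ uniformly in the dimension if and only if the Minkowski form of the Kakeya conjecture holds in every dimension.

## 1 Introduction

A persistence statistic responds both to the arrangement of the clusters in a point cloud and to their dispersion. To read a change in the statistic as a structural change, one needs to know what dispersion alone can do.

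Nakayama (2025) studies this through the Gaussian mixture model (GMM)
$$P_\eta=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\eta\Sigma_k),$$
in which the means stay fixed and the covariances may be singular. That paper bounds the $p$-th moment of total persistence by $C_0+C_1\eta^{p/2}$, observes growth in $\eta$ in simulations, and uses this growth to motivate a normalized statistic. An upper bound, however, leaves the direction of the effect open. *Can increasing $\eta$ destroy most of the total persistence?*

In degree zero, let $R_d(N)$ be the largest factor by which increasing $\eta$ can reduce the expected total persistence of $N$ independent points in $\mathbb R^d$. We obtain three results.

1. **Bounded loss for few covariances.** A mixture with $q$ distinct covariance matrices loses at most a factor $7q$, in any dimension (Proposition 2).
2. **The sharp loss in the plane.** For general mixtures, $R_2(N)\asymp\sqrt{\log N}$ (Theorem 4).
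3. **An equivalence with the Kakeya conjecture.** We have $R_3(N)=N^{o(1)}$ (Theorem 9). The bound $\sup_dR_d(N)=N^{o(1)}$ is equivalent to the Kakeya conjecture in all dimensions (Theorem 10).

Thus an arbitrarily large relative drop in total persistence can be caused purely by an increase in variance.

## 2 Background and Related Work

### 2.1 Spanning Trees of Perturbed Point Clouds

The finite Vietoris–Rips bars in degree zero have the same lengths as the edges of a minimum spanning tree. For a fixed compactly supported density $f$ on $\mathbb R^d$, $d\ge2$, the length of this tree is asymptotic to $c_dN^{1-1/d}\int f^{1-1/d}$ (Steele 1988). This limit is not uniform in $f$. Smoothed analysis gives lower bounds for tours through points perturbed by a common isotropic Gaussian (Künnemann et al. 2023). We know of no earlier comparison between the tree of the means and the expected tree for arbitrary covariances.

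Our first step, Lemma 1, is the sampling argument used for a priori tours and stochastic Steiner trees (Shmoys and Talwar 2008; Garg et al. 2008). It is closely related to the correlation gap of Agrawal et al. (2012). Proposition 2 follows easily from it, so the main issue is the case of many different covariances.

### 2.2 Curves, Tubes, and the Kakeya Conjecture

We write $|A|$ for Lebesgue measure and $A^{+s}$ for the closed $s$-neighborhood of $A$. A *network* is a connected finite union of segments, possibly a single point. Its length is denoted by $\operatorname{len}$. We use the following two theorems.

**Theorem A (Jones 1990).** *Let $\Gamma\subset\mathbb R^2$ be a network. For a dyadic square $Q$, let $\omega(Q)$ be the least width of a strip containing $\Gamma\cap3Q$, where $3Q$ is the concentric triple of $Q$. Then $\sum_Q\omega(Q)^2/\operatorname{side}(Q)\le C\operatorname{len}\Gamma$ for an absolute constant $C$.*

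A *$\delta$-tube* is the $\delta$-neighborhood of a unit segment.

**Theorem B (Wang and Zahl 2025, Theorem 1.2).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for small $\delta$. Consider $\delta$-tubes $T$ in the unit ball of $\mathbb R^3$ with $\delta$-separated directions, and measurable sets $Y(T)\subset T$ with $|Y(T)|\ge\lambda|T|$. Then $|\bigcup Y(T)|\ge\delta^\varepsilon\lambda^{C_\varepsilon}\sum|T|$.*

A *Besicovitch set* contains a unit segment in every direction. By the Kakeya conjecture in $\mathbb R^m$ we mean its Minkowski form:

> $(\mathrm K_m)$ For all $\varepsilon,r>0$ there is $c>0$ such that $|B^{+\delta}|\ge c\delta^\varepsilon$ for every $\delta\in(0,1)$ and every Besicovitch set $B\subset\mathbb R^m$ contained in a ball of radius $r$.

It holds for $m=2$ (Córdoba 1977) and for $m=3$ (Theorem B). The Hausdorff dimension statement in $\mathbb R^4$ has been announced by OpenAI (2026); we do not use it.

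Several techniques below are borrowed. The rectangle selection in Lemma 6 follows Córdoba (1977) and Strömberg (1978). The construction in Proposition 8 resembles the multiscale lower bound of Alon and Azar (1993) for online Steiner trees. The projective map in Section 5 is the one used by Tao (1999) to relate the Kakeya and Nikodym problems. For other equivalences between forms of the Kakeya conjecture, see Keleti and Máthé (2022).

## 3 The Loss Factor and a Scale Decomposition

### 3.1 Definitions

Throughout, $N\ge2$. For $x=(x_1,\dots,x_N)$ in $\mathbb R^d$, let $\mathcal L(x)=\mathcal L_{0,\mathrm{total}}(x)$ be the total persistence in degree zero, that is, the length of a minimum spanning tree. Let $X^{(\eta)}$ consist of $N$ independent points with law $P_\eta$.

**Definition 1 (Loss Factor and Jensen Constant).** The number $R_d(N)$ is the least constant such that
$$\mathbb E\mathcal L(X^{(\eta)})\le R_d(N)\,\mathbb E\mathcal L(X^{(\eta')})$$
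for every GMM on $\mathbb R^d$ and all $0\le\eta\le\eta'$. The number $J_d(N)$ is the least constant such that
$$\mathcal L(\mathbb EY_1,\dots,\mathbb EY_N)\le J_d(N)\,\mathbb E\mathcal L(Y_1,\dots,Y_N)$$
for all independent Gaussian vectors $Y_i$ in $\mathbb R^d$.

Given the component labels and $X^{(\eta)}$, we obtain $X^{(\eta')}$ by adding independent centered Gaussians with covariances $(\eta'-\eta)\Sigma_k$. Hence
$$1\le R_d(N)\le J_d(N).\tag{1}$$
Both constants are nondecreasing in $d$. Since $\mathcal L$ is Lipschitz, the expectations are continuous in the parameters. Requiring $\eta>0$ and positive definite covariances therefore does not change $R_d(N)$.

**Remark 1 (Why degree zero).** In degree $\ell\ge1$ no finite loss factor exists once $N\ge2\ell+2$. Put the means at the vertices of a regular $(2\ell+2)$-gon. Just below the diameter, its Rips complex is an $\ell$-sphere, so the expected total persistence at $\eta=0$ is positive. Give all components the covariance $ee^\top$ for a unit vector $e$. The distances in $X^{(\eta)}$ differ from those in its projection to $\mathbb Re$ by bounded amounts that tend to zero almost surely as $\eta\to\infty$. Collinear points have no bars in degree $\ell$. By stability (Cohen-Steiner et al. 2007), the expectation tends to zero.

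For a network $\Gamma$, write $\rho(y)=\operatorname{dist}(y,\Gamma)$. A network is traversed by a closed path of twice its length. Hence it is covered by $1+2\operatorname{len}(\Gamma)/s$ balls of radius $s$, and
$$\mathcal L(x)\le2\Big(\operatorname{len}\Gamma+\sum_i\rho(x_i)\Big).\tag{2}$$
Every vertex of a spanning tree meets an edge, so
$$\sum_i\min_{j\ne i}\|x_i-x_j\|\le2\mathcal L(x).\tag{3}$$
Constants implied by $\lesssim$ and $O(\cdot)$ are absolute until Section 5.

### 3.2 A Reference Network

**Lemma 1 (Reference Network).** *Let $Y_1,\dots,Y_N$ be independent and integrable. There is a deterministic network $\Gamma$ with*
$$\operatorname{len}\Gamma+\sum_i\mathbb E\rho(Y_i)\le3\,\mathbb E\mathcal L(Y).$$

*Proof.* Let $\Gamma'$ be a minimum spanning tree of an independent copy $Y'$. Then $\operatorname{dist}(Y_i,\Gamma')\le\min_{j\ne i}\|Y_i-Y'_j\|$, and the right side has the law of $\min_{j\ne i}\|Y_i-Y_j\|$. By (3), the inequality holds on average over $Y'$. It therefore holds for some realization. ∎

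**Proposition 2 (Cases of Bounded Loss).** *We have $R_1(N)=J_1(N)=1$. In any dimension, a GMM with at most $q$ distinct covariances satisfies $\mathbb E\mathcal L(X^{(\eta)})\le7q\,\mathbb E\mathcal L(X^{(\eta')})$ for $\eta\le\eta'$.*

*Proof.* On the line, $\mathcal L(x)=\max x_i-\min x_i$ is convex, and Jensen's inequality applies.

For the second claim, condition as in (1). We are left with independent Gaussians $Y_i$ with means $x_i$ and at most $q$ covariances. Put $\Lambda=\mathbb E\mathcal L(Y)$. Translate all the $x_i$ in one covariance class by a single centered Gaussian vector with that covariance. This leaves their tree length unchanged, and each translated point has the law of $Y_i$. By (2) and Lemma 1, that length is at most $6\Lambda$. The classes can be joined by $q-1$ edges, each of length $\|x_i-x_j\|\le\mathbb E\|Y_i-Y_j\|\le\Lambda$. ∎

### 3.3 Decomposition by Scale

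The next lemma isolates the means that are far from $\Gamma$ although their Gaussians stay close to it. Let $\mathcal W$ be the set of powers of two in $[1/(2N),3]$, so that $\#\mathcal W\lesssim\log N$.

**Lemma 3 (Scale Decomposition).** *Let $Y_i$ be independent Gaussians with means $x_i$ and $\mathbb E\mathcal L(Y)=1$. Let $\Gamma$ be as in Lemma 1 and let $D\ge1$. Then each $Y_i$ has standard deviation at most $8$ in every direction. Moreover, there are index sets $I_w$, $w\in\mathcal W$, such that the points $(x_i)_{i\in I_w}$ are $w$-separated,*
$$\rho(x_i)\ge w,\qquad\mathbb E\rho(Y_i)\le w/D\qquad(i\in I_w),$$
*and*
$$\mathcal L(x)\le20D+4\sum_{w\in\mathcal W}w\,\#I_w.\tag{4}$$

*Proof.* For $y\in\Gamma$ we have $\|x_i-y\|\le\mathbb E\|Y_i-y\|\le\mathbb E\rho(Y_i)+\operatorname{len}\Gamma\le3$. Thus $\mathbb E\|Y_i-x_i\|\le6$, which gives the first claim.

Put $w_i=\operatorname{dist}(x_i,\Gamma\cup\{x_1,\dots,x_{i-1}\})\le3$. Attach the means to $\Gamma$ one at a time and apply (2) to the resulting network. This gives $\mathcal L(x)\le6+2\sum_iw_i$. Let $I_w$ consist of the $i$ with $w\le w_i<2w$ and $\mathbb E\rho(Y_i)\le w/D$. An index in none of these sets has $w_i<1/N$ or $w_i<2D\,\mathbb E\rho(Y_i)$. Such indices contribute at most $1+6D$ to $\sum_iw_i$, and (4) follows. ∎

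The normalization is harmless, since $\mathbb E\mathcal L(Y)=0$ forces all means to coincide. We will also use polar coordinates for a standard Gaussian vector. They give
$$Y_i=x_i+\chi\,\Xi_i,\qquad\|\Xi_i\|\le8,\tag{5}$$
in law, where $\chi$ has the $\chi_d$ distribution and is independent of the random vector $\Xi_i$.

## 4 The Sharp Loss Factor in the Plane

**Theorem 4 (Planar Loss Factor).** *There are absolute constants $c,C>0$ such that, for all $N\ge2$,*
$$c\sqrt{\log N}\le R_2(N)\le J_2(N)\le C\sqrt{\log N}.$$

For the upper bound we count the sets $I_w$ in two ways, according to whether $\Gamma$ looks flat where the Gaussian lands. We prove the counting lemmas first and then construct the extremal mixture.

### 4.1 Counting Lemmas

For a network $\Gamma\subset\mathbb R^2$ and $s>0$, define the *rough set* $\Omega_s$ to consist of the points $y$ for which $\Gamma\cap B(y,6s)$ lies in no closed strip of width $s/10$. Here $B(y,6s)$ is the open ball. The set $\Omega_s$ is open, and $\rho<6s$ on it.

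**Lemma 5 (Properties of the Rough Sets).**

(i) *$\sum_{s\in2^{\mathbb Z}}|\Omega_s^{+s}|/s\lesssim\operatorname{len}\Gamma$.*

(ii) *Let $e$ be a unit vector. Suppose that $\rho\le s/100$ at the three points $p$, $p+se$ and $q$, that $\|q-p\|\le5s$, and that $\operatorname{dist}(q,p+\mathbb Re)\ge s$. Then $p\in\Omega_s$.*

*Proof.* (i) If a dyadic square $Q$ of side $8s$ meets $\Omega_s^{+s}$, then $3Q\supset B(y,6s)$ for some $y\in\Omega_s$. Thus $\omega(Q)\ge s/10$ and $|Q|/s\lesssim\omega(Q)^2/\operatorname{side}(Q)$. Sum over $Q$ and $s$, and apply Theorem A.

(ii) The three points form a triangle of area at least $s^2/2$ and diameter at most $6s$. Its width is therefore at least $s/6$. Their nearest points on $\Gamma$ lie in $B(p,6s)$ and form a set of width at least $s/6-s/50>s/10$. ∎

**Lemma 6 (Segments Meeting a Small Set).** *Let $0<s\le w$, $M\ge2$ and $\lambda>0$, and let $\Omega\subset\mathbb R^2$ be open. Let $(x_i)_{i\in I}$ be a finite $w$-separated family. Suppose that each $x_i$ is the midpoint of a segment $S_i$ of length $l_i\in[w,Mw]$, at least a fraction $\lambda$ of which lies in $\Omega$. Then*
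$$w\,\#I\lesssim\lambda^{-2}\,\frac{|\Omega^{+s}|}{s}\Big(1+\frac sw\log M\Big).$$

*Proof.* Let $T_i$ be the $l_i\times2s$ rectangle with axis $S_i$, so that $|T_i\cap\Omega^{+s}|\ge\lambda|T_i|$. Go through the indices in order of decreasing $l_i$. Keep $i$ if the sum of $|T_i\cap T_j|$ over previously kept $j$ is at most $|T_i|$.

Put $f=\sum_{j\text{ kept}}1_{T_j}$. The rule gives $\int f^2\le3\int f$. By the Cauchy–Schwarz inequality,
$$\lambda\int f\le\int_{\Omega^{+s}}f\le\Big(3|\Omega^{+s}|\int f\Big)^{1/2}.$$
Hence
$$\sum_{j\text{ kept}}l_j\lesssim\lambda^{-2}|\Omega^{+s}|/s.\tag{6}$$
Every index $i$, whether kept or not, satisfies
$$1\le\sum_{j\text{ kept},\ l_j\ge l_i}\frac{|T_i\cap T_j|}{|T_i|}.\tag{7}$$

Consider a nonzero term of (7). Then $\|x_i-x_j\|\le3l_j$. Let $\theta$ be the angle between the two segments, and let $u$ be the distance from $x_i$ to the line of $S_j$. We have $u\le2s+\frac12l_i\sin\theta$ and $|T_i\cap T_j|\le4s^2/\sin\theta$. If $u\ge4s$, then $l_i\sin\theta\ge u$. In all cases, therefore, the term is at most $\min(1,4s/u)$.

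For fixed $j$ and an integer $0\le k\le3M$, separation allows $O(l_j/w)$ such indices $i$ with $kw\le u<(k+1)w$. Summing (7) over $i$ gives
$$\#I\lesssim\sum_{j\text{ kept}}\frac{l_j}{w}\Big(1+\sum_{1\le k\le3M}\frac{s}{kw}\Big).$$
The lemma now follows from (6). ∎

**Lemma 7 (Segments Following Flat Parts).** *Let $\kappa=10^{-4}$ and $0<s\le w/1000$. Let $(z_i)_{i\in I}$ be a finite $w$-separated family with $\rho(z_i)\ge w$. Put $\gamma_i(t)=z_i+te_i$ for unit vectors $e_i$. Suppose that, for some $\sigma_i>0$,*
$$\int_{-4\sigma_i}^{4\sigma_i}\rho(\gamma_i(t))\,dt\le\kappa s\sigma_i,\qquad\big|\{|t|\le4\sigma_i:\gamma_i(t)\in\Omega_s\}\big|\le\kappa\sigma_i.\tag{8}$$
*Then $w\,\#I\lesssim(s/w)(\operatorname{len}\Gamma+s)$.*

*Proof.* We have $\sigma_i\ge w$. Otherwise $\rho(\gamma_i(t))\ge w/2$ for $|t|\le\sigma_i/2$, contrary to (8).

Go through the indices in order of decreasing $\sigma_i$. If $z_i$ is within $w/4$ of $\gamma_j([-3\sigma_j,3\sigma_j])$ for a previously kept $j$, assign $i$ to one such $j$. Otherwise keep $i$ and assign it to itself.

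For $i$ assigned to $j$, choose $|t_i|\le3\sigma_j$ with $\|z_i-\gamma_j(t_i)\|\le w/4$. For fixed $j$ these parameters are $w/2$-separated, and $\rho(\gamma_j(t))\ge w/2$ whenever $|t-t_i|<w/4$. Each assigned index thus contributes at least $w^2/4$ to the integral in (8) for $j$. Hence
$$\#I\le\frac{4\kappa s}{w^2}\sum_{j\text{ kept}}\sigma_j.\tag{9}$$

To bound this sum, let $B_i$ be the set of $t\in[-3\sigma_i,3\sigma_i]$ for which
$$\gamma_i(t)\in\Omega_s,\quad\text{or}\quad\rho(\gamma_i(t))>s/100,\quad\text{or}\quad\rho(\gamma_i(t+s))>s/100.$$
By (8), $|B_i|\le201\kappa\sigma_i$. Let $G_i$ consist of those $t\in[-\sigma_i,\sigma_i]\setminus B_i$ such that $|B_i\cap H|\le|H|/10$ for every interval $H$ containing $t$. The uncentered Hardy–Littlewood inequality on the line has weak-type constant $2$, so
$$|G_i|\ge2\sigma_i-21|B_i|\ge\sigma_i.$$

We claim that $\|\gamma_i(t)-\gamma_j(u)\|>s/2$ for distinct kept indices $i,j$ and all $t\in G_i$, $u\in G_j$. Suppose not, with $j$ kept before $i$. Then $\|z_i-z_j\|\le3\sigma_j$. Since $i$ was kept, $z_i$ is more than $w/4$ from the line $\gamma_j(\mathbb R)$. The angle $\theta\in(0,\pi/2]$ between the two lines therefore satisfies
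$$\sigma_i\sin\theta\ge w/4-s/2\ge3s.$$
Put $T=3s/\sin\theta\le\sigma_i$, and choose the sign for which $\langle e_i,\pm e_j\rangle\ge0$. By the definition of $G_i$ and $G_j$, some $\tau\in[T/2,T]$ has $t+\tau\notin B_i$ and $u\pm\tau\notin B_j$. The points $p=\gamma_i(t+\tau)$ and $q=\gamma_j(u\pm\tau)$ satisfy
$$\operatorname{dist}(q,p+\mathbb Re_i)\ge\tau\sin\theta-s/2\ge s,\qquad\|q-p\|\le s/2+\sqrt2\,\tau\sin\theta\le5s.$$
Lemma 5(ii) gives $p\in\Omega_s$, contradicting $t+\tau\notin B_i$. This proves the claim.

For kept $j$, the sets $\gamma_j(G_j)+[-s/4,s/4]e_j^\perp$ are consequently disjoint. Each has area at least $s\sigma_j/2$ and lies in $\Gamma^{+s}$. Since $|\Gamma^{+s}|\lesssim s(\operatorname{len}\Gamma+s)$, we obtain $\sum_{j\text{ kept}}\sigma_j\lesssim\operatorname{len}\Gamma+s$. Substitute this into (9). ∎

### 4.2 An Extremal Mixture

We build a Lipschitz graph with narrow tents at many scales. The means lie on the bases of the tents, and each Gaussian spreads along the line of its base. Connecting the means requires paying for these bases at every scale. After the noise is added, almost every point lies very close to the graph.

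**Proposition 8 (Lower Bound).** *For all large $N$ there is a planar GMM with $\mathbb E\mathcal L(X^{(0)})\gtrsim\sqrt{\log N}$ and $\mathbb E\mathcal L(X^{(1)})\lesssim1$.*

*Proof.* Put $b=32$, and let $D$ be the largest even integer with $D^2b^{2D^2}\le N/2$. Then $D\asymp\sqrt{\log N}$, and we may assume $D\ge4$. The indices $j,k$ range over $\{D^2+1,\dots,2D^2\}$. Define
$$h_k=D^{-3}b^{-k},\qquad\phi_k(t)=h_k\big(1-D\operatorname{dist}(b^kt,\mathbb Z)\big)_+,\qquad\Phi_k=\sum_{j<k}\phi_j,\qquad\Phi=\sum_j\phi_j.$$
Each $\phi_k$ is $D^{-2}$-Lipschitz, so $\Phi_k$ and $\Phi$ are $1$-Lipschitz. Let $\Gamma$ be the graph of $\Phi$ over $[-1,2]$.

*The components.* Call $c\in b^{-k}\mathbb Z\cap[0,1)$ *admissible* for $k$ if, for every $j<k$, it is at distance at least $(k-j+1)b^{-k}$ from all corners of $\phi_j$. Modulo $1$, the function $\phi_j$ has $3b^j$ corners, and each excludes at most $4(k-j)$ values of $c$. The excluded fraction is at most $12\sum_{m\ge1}mb^{-m}<1/2$. Set
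$$T_k=\{c+ah_k:\ c\text{ admissible for }k,\ a=1,\dots,D^2/2\}.$$
This is an $h_k$-separated subset of $[0,1]$, and
$$\frac1{4D}\le h_k\,\#T_k\le\frac1{2D}.\tag{10}$$
Every $t\in T_k$ has $\phi_k(t)\ge h_k/2$ and is at distance at least $mb^{-k}$ from the corners of $\phi_{k-m}$.

For $t\in T_k$, take the component given by the law of
$$W_{k,t}=\big(t+u,\ \Phi_k(t)+u\Phi_k'(t)\big),\qquad u=b^{-k}g,\quad g\sim\mathcal N(0,1).$$
There are at most $N/2$ such components. Give each of them weight $1/N$, and put the remaining weight on the point mass at $(-1,\Phi(-1))\in\Gamma$.

*The case $\eta=0$.* If $t\in T_k$ and $k'>k$, then for every $t'$,
$$\Phi_{k'}(t')\ge\Phi_k(t)+h_k/2-|t-t'|.$$
It follows that the mean of $W_{k,t}$ is at distance at least $h_k/3$ from every other mean. It occurs exactly once in $X^{(0)}$ with probability $(1-1/N)^{N-1}\ge1/3$. By (3) and (10),
$$\mathbb E\mathcal L(X^{(0)})\ge\frac1{18}\sum_kh_k\,\#T_k\ge\frac D{72}.$$

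*The case $\eta=1$.* We show that
$$\mathbb E\rho(W_{k,t})\lesssim h_k/D.\tag{11}$$
With $\Delta_j=|\phi_j(t+u)-\phi_j(t)-u\phi_j'(t)|$, we have
$$\rho(W_{k,t})\le\sqrt2\,(|u|-1)_++\sum_{j\ge k}\phi_j(t+u)+\sum_{j<k}\Delta_j.$$
The first term has mean $O(b^{-2k})=O(h_k/D)$.

For the other terms, note that if a set $A$ meets every unit interval in measure at most $\alpha$, then
$$\mathbb P(g\in A,\ |g|\ge m)\lesssim\alpha\exp(-m^2/2)\qquad(m=0,1,2,\dots).$$
We apply this to $A_j=\{y:\phi_j(t+b^{-k}y)>0\}$. For $j\ge k$ we can take $\alpha=2/D$. The first sum therefore has mean $O(\sum_{j\ge k}h_j/D)=O(h_k/D)$.

Now let $j=k-m$ with $m\ge1$. Then $\Delta_j=0$ unless $|g|\ge m$. There are two cases.

- If $\phi_j(t)=0$, then $\phi_j'(t)=0$ and $\Delta_j\le b^mh_k1_{\{g\in A_j\}}$. Here we can take $\alpha=2b^m/D$.
- If $\phi_j(t)>0$, then $t$ is within $b^{-j}/D$ of a corner of $\phi_j$, which forces $b^m\ge D$. Hence $\Delta_j\le2D^{-2}|u|=2Dh_k|g|\le2b^{2m}(h_k/D)|g|$.

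In both cases $\mathbb E\Delta_j\lesssim b^{2m}\exp(-m^2/2)\,h_k/D$. Summing over $m$ proves (11). Finally, (2), (10) and (11) give
$$\mathbb E\mathcal L(X^{(1)})\lesssim1+\sum_k\frac{h_k\,\#T_k}{D}\lesssim1.\qquad∎$$

### 4.3 Proof of Theorem 4

The lower bound follows from Proposition 8 for large $N$, and from (1) for small $N$.

For the upper bound, put $\varepsilon_0=2^{-30}$. Choose a power of two $D\ge2000/\varepsilon_0$ with $D\asymp\sqrt{\log N}$, and apply Lemma 3. For $w\in\mathcal W$, set
$$s=\frac{w}{\varepsilon_0D}\le\frac w{2000}.$$
Then $\mathbb E\rho(Y_i)\le\varepsilon_0s$ for $i\in I_w$. Call $i\in I_w$ *rough* if $\mathbb P(Y_i\in\Omega_s)\ge\varepsilon_0$, and *flat* otherwise.

*Rough indices.* By (5), some vector $\xi_i$ with $\|\xi_i\|\le8$ satisfies $\mathbb P(x_i+\chi\xi_i\in\Omega_s)\ge\varepsilon_0$. Fix $T_0$ with $\mathbb P(\chi>T_0)\le\varepsilon_0/2$. The density of $\chi$ is at most $1$. Hence a fraction at least $\varepsilon_0/(4T_0)$ of the segment $x_i+[-T_0,T_0]\xi_i$ lies in $\Omega_s$.

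This segment has length at least $w$, because $\rho(x_i)\ge w$ while $\rho<6s$ on $\Omega_s$. Its length is at most $16T_0\le32T_0Nw$. Lemma 6 yields
$$w\,\#\{\text{rough }i\in I_w\}\lesssim\frac{|\Omega_s^{+s}|}{s}\Big(1+\frac{\log N}{D}\Big).\tag{12}$$

*Flat indices.* Write $Y_i=x_i+\sigma_ige_i+\sigma_i'g'e_i'$, where $e_i,e_i'$ are orthonormal, $\sigma_i\ge\sigma_i'\ge0$, and $g,g'$ are independent standard normals.

We first show that $\sigma_i'<s$. Suppose otherwise. For $v\in\{0,se_i,se_i'\}$, the likelihood ratio of $Y_i+v$ with respect to $Y_i$ then has second moment at most $\exp(1)<3$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P\big(\rho(Y_i+v)>s/100\big)\le\sqrt{300\varepsilon_0}<1/6.$$
By Lemma 5(ii), $\mathbb P(Y_i\in\Omega_s)\ge1/2$, which contradicts flatness.

Next, $\mathbb P(|g'|\le1)>1/2$. By Markov's inequality we can therefore fix a value of $g'$ in $[-1,1]$ such that $z_i=x_i+\sigma_i'g'e_i'$ satisfies
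$$\mathbb E\rho(z_i+\sigma_ige_i)\le4\varepsilon_0s,\qquad\mathbb P(z_i+\sigma_ige_i\in\Omega_s)\le4\varepsilon_0.$$
The points $z_i$ are $w/2$-separated and have $\rho(z_i)\ge w/2$. In particular $\sigma_i>0$. The standard normal density exceeds $10^{-4}$ on $[-4,4]$, so (8) holds. Lemma 7, applied with $w/2$ in place of $w$, gives
$$w\,\#\{\text{flat }i\in I_w\}\lesssim1/D.\tag{13}$$

*Summation.* Distinct values of $w$ give distinct dyadic values of $s$. Sum (12) using Lemma 5(i), and sum (13) using $\#\mathcal W\lesssim\log N$. By (4),
$$\mathcal L(x)\lesssim D+\frac{\log N}{D}\lesssim\sqrt{\log N}.\qquad∎$$

## 5 Higher Dimensions and the Kakeya Conjecture

### 5.1 Statements

We write $F(N)=N^{o(1)}$ if $F(N)\le C_\varepsilon N^\varepsilon$ for every $\varepsilon>0$. In this section, implied constants may depend on the fixed dimensions, exponents and radii, but not on $N$ or $\delta$.

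**Theorem 9 (Dimension Three).** *We have $\sqrt{\log N}\lesssim R_3(N)\le J_3(N)=N^{o(1)}$.*

**Theorem 10 (Equivalence with the Kakeya Conjecture).** *The following are equivalent.*

(i) *$(\mathrm K_m)$ holds for every $m$.*

(ii) *$R_d(N)=N^{o(1)}$ for every fixed $d$.*

(iii) *$\sup_dR_d(N)=N^{o(1)}$.*

(iv) *$\sup_dJ_d(N)=N^{o(1)}$.*

Both proofs pass through the following object.

**Definition 2 (Compressed Family).** An *$(\alpha,\delta)$-compressed family* in $\mathbb R^d$ consists of a nonempty $\delta$-separated set $V\subset[0,1]^{d-1}$, a map $a:V\to[-1,1]^{d-1}$, and a union $F$ of at most $\delta^{\alpha-1}\#V$ balls of radius $\delta$, such that
$$\big|\{s\in[1,2]:(a(v)+sv,s)\notin F\}\big|\le\delta^\alpha\qquad\text{for every }v\in V.$$

### 5.2 From Polynomial Loss to Small Besicovitch Sets

**Lemma 11 (Loss Forces Compression).** *Let $d\ge2$ and $\gamma>0$. If $J_d(N)>N^\gamma$ for infinitely many $N$, then $\mathbb R^d$ contains $(\gamma/3,\delta)$-compressed families for arbitrarily small $\delta$.*

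*Proof.* Take such an $N$ large, and apply Lemma 3 with $D=N^{\gamma/2}$ to a normalized example with $\mathcal L(x)>N^\gamma$. Some $w$ has $w\,\#I_w\gtrsim N^\gamma/\log N$.

For $i\in I_w$, use (5) to choose $\xi_i$ with $\|\xi_i\|\le8$ and $\mathbb E\rho(x_i+\chi\xi_i)\le w/D$. Since $\rho$ is $1$-Lipschitz and $\rho(x_i)\ge w$, we have $\|\xi_i\|\gtrsim w$. Classify the $\xi_i$ by the position, sign and dyadic size of their largest coordinate. After permuting and reflecting coordinates, we obtain $I\subset I_w$ and $\sigma$ with $w\lesssim\sigma\le8$ such that
$$w\,\#I\gtrsim\frac{N^\gamma}{\log^2N},\qquad\xi_i=\lambda_i(a_i,1),\quad\lambda_i\in[\sigma,2\sigma),\quad a_i\in[-1,1]^{d-1}\quad(i\in I).$$
The density of $\chi$ is bounded below on $[1/4,1]$. By Markov's inequality,
$$\big|\{t\in[\sigma/2,\sigma]:x_i+t(a_i,1)\notin\Gamma^{+w}\}\big|\lesssim\sigma/D.\tag{14}$$

Cover $\Gamma^{+w}$ by $O(1/w)$ balls of radius $2w$, and tile space by cubes of side $\sigma$. For a cube $Q$, let $n_Q$ count the $i\in I$ with $x_i\in Q$. Let $m_Q$ count the balls that meet one of the corresponding segments $x_i+[0,\sigma](a_i,1)$. Each ball is counted for $O(1)$ cubes, so $\sum_Qm_Q\lesssim1/w$. For large $N$, some $Q$ therefore has $n_Q\ge1$ and $m_Q\le n_Q/D$.

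Put $\delta=w/(2\sigma)$. By (14), $m_Q\ge1$, and by separation $n_Q\lesssim\delta^{-d}$. Hence
$$1/N\lesssim\delta\lesssim D^{-1/d}.$$
In particular $\delta\to0$ as $N\to\infty$, and $1/D\lesssim\delta^{\gamma/2}$.

Rescale $Q$ to the unit cube, so that its points $x_i$ become $2\delta$-separated. At least $\delta n_Q/2$ of them lie in one horizontal slab of thickness $\delta$. Translate the bottom of that slab to height zero. Let $V$ be the set of horizontal parts of these points, and let $a(v)$ be the corresponding $a_i$. Then $V$ is $\delta$-separated.

By (14), the point $(v+ta(v),t)$ lies in a fixed union of $m_Q\le2\#V/(\delta D)$ balls of radius $5\delta$, for all $t\in[1/2,1]$ outside a set of measure $O(1/D)$. The map $(y,t)\mapsto(y/t,1/t)$ is Lipschitz on $[-1,2]^{d-1}\times[1/2,1]$. It sends this point to $(a(v)+sv,s)$, where $s=1/t$. The images are thus covered by $O(\#V/(\delta D))$ balls of radius $\delta$, apart from a set of $s$ of measure $O(1/D)$ for each $v$. Since $1/D\lesssim\delta^{\gamma/2}$, this is the required family when $N$ is large. ∎

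The segments in a compressed family may have gaps. We remove them by taking products with independent time shifts, so that at each time at least one factor is covered.

**Lemma 12 (Filling the Gaps).** *Let $\alpha>0$. If $\mathbb R^d$ contains $(\alpha,\delta)$-compressed families for arbitrarily small $\delta$, then $(\mathrm K_m)$ fails for some $m$.*

*Proof.* Let $\nu(s)$ be the number of balls of $F$ that meet the hyperplane at height $s$. Then $\int\nu\le2\delta^\alpha\#V$. Call $(v,s)$ *bad* if $(a(v)+sv,s)\notin F$ or $\nu(s)>\delta^{\alpha/2}\#V$. For each $v$, the bad values $s\in[1,2]$ have measure at most $3\delta^{\alpha/2}$.

Fix an integer $k\ge4/\alpha$ and put $m=k(d-1)+1$. Choose $\tau_1,\dots,\tau_k$ independently and uniformly in $[1,3/2]$. For $\mathbf v\in V^k$, define a segment in $\mathbb R^m$ by
$$\gamma_{\mathbf v}(s)=\big(a(v_1)+(\tau_1+s)v_1,\ \dots,\ a(v_k)+(\tau_k+s)v_k,\ s\big),\qquad0\le s\le\tfrac12.$$
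For fixed $\mathbf v$ and $s$, all $k$ pairs $(v_l,\tau_l+s)$ are bad with probability at most $(6\delta^{\alpha/2})^k\lesssim\delta^2$. We can therefore fix the shifts and a set $U\subset V^k$ with $\#U\ge\frac12(\#V)^k$ so that this event occurs for no $\mathbf v\in U$ and no $s\in\delta\mathbb Z\cap[0,1/2]$.

Fix such a grid value $s$ and an index $l$. The points $\gamma_{\mathbf v}(s)$ for which $(v_l,\tau_l+s)$ is not bad are covered by $\delta^{\alpha/2}\#V\cdot(\#V)^{k-1}$ balls of radius $\delta$. Summing over $s$ and $l$, the union $A$ of the segments indexed by $U$ is covered by $O(\delta^{\alpha/2-1}\#U)$ balls of radius $\delta$.

The directions of these segments are $c\delta$-separated. Their $\delta$-neighborhood in the unit sphere thus has normalized measure $p\gtrsim\delta^{m-1}\#U$. Take $\lceil mp^{-1}\log(1/\delta)\rceil$ independent uniform rotations. A given point of the sphere is missed by all the rotated neighborhoods with probability at most $\delta^m$. The sphere has a $\delta$-net of size $O(\delta^{1-m})$, so some choice of rotations makes the rotated directions $2\delta$-dense.

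The $2\delta$-neighborhood of the union of the rotated copies of $A$ then contains a segment of length $1/2$ in every direction. Dilating it by $2$ gives a Besicovitch set $B$ in a fixed ball, with
$$|B^{+\delta}|\lesssim p^{-1}\log(1/\delta)\cdot\delta^{\alpha/2-1}\#U\cdot\delta^m\lesssim\delta^{\alpha/2}\log(1/\delta).$$
This contradicts $(\mathrm K_m)$. ∎

### 5.3 From Small Besicovitch Sets to Polynomial Loss

**Lemma 13 (A Mixture Built from a Besicovitch Set).** *If $(\mathrm K_m)$ fails for some $m$, then there are $d$ and $\gamma>0$ such that $R_d(N)\ge N^\gamma$ for infinitely many $N$.*

*Proof.* For some $\alpha>0$ and arbitrarily small $\delta$, there are Besicovitch sets $B$ in a fixed ball with $|B^{+\delta}|\le\delta^\alpha$. A Cartesian power $B^k$ is again a Besicovitch set, and $(B^k)^{+\delta}\subset(B^{+\delta})^k$. After increasing $m$, we may thus assume that $|B^{+\delta}|\le\delta^5$ and $m\ge5$.

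Dilate $B$ by $2\sqrt m$. For each $v\in[0,1]^m$ there is then a point $a(v)$ with $a(v)+sv\in B$ for all $|s|\le1$. Moreover, $B\subset\mathcal C^{+\delta}$ for a set $\mathcal C$ of $O(\delta^{5-m})$ points in a fixed ball. Set
$$w=\delta^{1-3/m},\qquad T=\delta^{-1/m},\qquad V=w\mathbb Z^m\cap[0,1]^m,\qquad N=\#V\asymp\delta^{3-m}.$$
In $\mathbb R^{m+1}$, take the equally weighted mixture of the laws of
$$W_v=(v+t\,a(v),\ t),\qquad t\sim\mathcal N(0,T^2),\quad v\in V.$$
The means are $w$-separated, and each occurs exactly once in $X^{(0)}$ with probability at least $1/3$. By (3), $\mathbb E\mathcal L(X^{(0)})\ge Nw/6$.

For $\eta=1$, consider the star formed by the segments $\{t(c,1):|t|\le1/\delta\}$, $c\in\mathcal C$. Its length is $O(\delta^{4-m})=O(N\delta)$. If $1\le|t|\le1/\delta$, then $W_v=t\,(a(v)+v/t,\,1)$ is within $\delta|t|$ of the star. If $|t|>1/\delta$, it is within $O(|t|)$ of the origin. In both cases its distance to the star is $O(\delta t^2)$.

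The sample points with $|t|<1$ lie in a fixed ball, and their expected number is at most $N/T$. Any $n$ points in a fixed ball of $\mathbb R^{m+1}$ can be joined to the origin by a network of length $O(n^{m/(m+1)})$ (Few 1955). Add this network to the star. By (2) and Jensen's inequality,
$$\mathbb E\mathcal L(X^{(1)})\lesssim N\delta T^2+(N/T)^{m/(m+1)}\lesssim Nw\big(\delta^{1/m}+\delta^{3/(m(m+1))}\big).$$
Since $N\asymp\delta^{3-m}$, the loss is at least a fixed positive power of $N$. ∎

### 5.4 Proofs of Theorems 9 and 10

The last ingredient is the standard random projection bound; compare Matoušek (1990).

**Lemma 14 (Dimension Reduction).** *For all $d,d'\ge1$, we have $J_{d'}(N)\le2\sqrt d\,N^{2/d}J_d(N)$.*

*Proof.* Let $Y_i$ be independent Gaussians in $\mathbb R^{d'}$ with means $x_i$. Let $A$ be an independent $d\times d'$ matrix of independent standard normal entries. For $u\ne0$, we have $\mathbb P(\|Au\|<t\|u\|)\le t^d$. Take $t=N^{-2/d}$ and a union bound over pairs of means. This gives $\mathcal L(x)\le N^{2/d}\mathcal L(Ax)$ with probability greater than $1/2$.

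Applying $A$ to a minimum spanning tree of $Y$ shows that $\mathbb E_A\mathbb E_Y\mathcal L(AY)\le\sqrt d\,\mathbb E\mathcal L(Y)$. Thus $\mathbb E_Y\mathcal L(AY)\le2\sqrt d\,\mathbb E\mathcal L(Y)$ with probability at least $1/2$. Fix a matrix with both properties, and apply the definition of $J_d(N)$ to $AY$. ∎

*Proof of Theorem 9.* The lower bound follows from Theorem 4. If the upper bound fails, Lemma 11 gives $(\alpha,\delta)$-compressed families in $\mathbb R^3$ for some $\alpha>0$ and arbitrarily small $\delta$.

The segments $\{(a(v)+sv,s):1\le s\le2\}$ lie in a fixed ball and have $c\delta$-separated directions, for a constant $c\in(0,1)$. Take a unit subsegment of each, together with its $c\delta$-tube. A fixed fraction of these tubes lie in a common unit ball. For small $\delta$, at least half of each tube lies in $F^{+\delta}$. Theorem B with $\varepsilon=\alpha/2$ gives
$$\delta^{2+\alpha/2}\,\#V\lesssim|F^{+\delta}|\lesssim\delta^{2+\alpha}\,\#V,$$
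which is impossible for small $\delta$. ∎

*Proof of Theorem 10.* Assume (i). By Lemmas 11 and 12, $J_d(N)=N^{o(1)}$ for every fixed $d\ge2$. Given $\varepsilon>0$, apply Lemma 14 with $d\ge4/\varepsilon$ to obtain $\sup_{d'}J_{d'}(N)\le C_\varepsilon N^\varepsilon$. This is (iv). By (1), (iv) implies (iii), which implies (ii). Lemma 13 shows that (ii) implies (i). ∎

## 6 Discussion and Conclusion

### 6.1 Summary of Contributions

On the line, expected total persistence in degree zero is monotone under variance scaling. In any dimension, it is monotone up to a constant factor when the number of distinct covariances is bounded. For general planar mixtures the worst loss has order exactly $\sqrt{\log N}$. In dimension three it is subpolynomial, and excluding polynomial loss in all dimensions is equivalent to the Kakeya conjecture in all dimensions.

These are worst-case statements. The extremal mixtures have many thin components with carefully chosen directions, and we have not optimized the constants.

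### 6.2 Perspectives for Future Research

We have not determined the order of $R_3(N)$, and for $d\ge4$ our subpolynomial bound is conditional. Lemmas 12 and 13 both increase the dimension, so we do not know whether $R_d(N)=N^{o(1)}$ is equivalent to $(\mathrm K_d)$ for each individual $d$. The dependence on the number $q$ of distinct covariances is also open. In the plane, Propositions 2 and 8 place the worst loss over all sample sizes between $c\sqrt{\log q}$ and $7q$.
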